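# MATCHMAKING WITHOUT A RATING MODEL. OPTIMAL REGRET UNDER SST

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online matchmaking when no rating model is available. In each of $T$ rounds, $N$ players are split into pairs, the results of the games are observed, and each game incurs a cost that grows with its imbalance. Optimal regret bounds are known when win probabilities are a known function of skill differences. We assume only strong stochastic transitivity **(SST)**, with no latent skills, link function or triangle inequality. This model has about $N^2/2$ parameters, its ranking can take $\Omega(N^2)$ games to learn even approximately, and its ranking does not determine the best matching. We give a polynomial-time algorithm whose regret against the best perfect matching is $\tilde O(N\sqrt T)$, a rate that cannot be improved even in the Bradley-Terry-Luce model. Under moderate transitivity, in contrast, the regret is $\Omega(N^{3/2}\sqrt T)$ for large $T$, as it is with no assumption at all.

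## 1 INTRODUCTION

**Background and Motivation:** A gaming platform wants to propose balanced games, and it learns which games are balanced only by proposing them. El Ferchichi, Lerasle and Perchet (2026) cast this as regret minimization over perfect matchings. They work under linear stochastic transitivity **(LST)**, where win probabilities are a known function of skill differences. For skills that are linear in $d$ features, their regret bound has leading term $\tilde O(\sqrt{dK})$ after $K$ games. With one free skill for each of $N$ players, this is $\tilde O(N\sqrt T)$ after $T$ rounds. The excess cost per game then decays at a speed that hardly depends on the size of the population.

LST is a strong assumption. It implies, for instance, that two players who are evenly matched with each other perform identically against everyone else. This excludes a steady player and an erratic player of the same level. Without LST, the best guarantee we know for costs that grow gradually with imbalance is the generic semi-bandit rate $\tilde O(N^{3/2}\sqrt T)$. That bound is vacuous until every player has played $N$ games.

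We ask whether efficient matchmaking needs a rating model. For a fixed pool of players, we show that it does not. It suffices that a better player does at least as well against every opponent.

**Organization of the paper:** Section 2 sets up the problem and lists the results, and Section 3 discusses earlier work. Section 4 shows how to match players given a rough list of them. Section 5 shows how to learn such a list cheaply, and states the main theorem and the lower bounds. Complete proofs are in the appendices.

## 2 PROBLEM SETTING AND NOTATIONS

**Notations:** The number of players $N\ge4$ is even. An *edge* $ij$ is a pair of players, and matchings are perfect. For a function $L$ on edges, $L(M)=\sum_{e\in M}L(e)$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithms. We set $\lambda=\lceil 6\log(NT)\rceil$.

**Model:** When $i$ meets $j$, the outcome is $+1$ if $i$ wins and $-1$ otherwise. Its mean is $P(i,j)=-P(j,i)$, and we put $P(i,i)=0$. Games are independent.

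**Assumption 2.1 (SST).** *The players have an unknown ranking such that, naming them by rank,*
$$P(i,j)\ge0\quad(i<j),\qquad P(i,k)\ge\max\{P(i,j),P(j,k)\}\quad(i<j<k).$$

We name players by rank in the analysis only. The algorithm never sees these names. SST implies
$$x<y\ \Longrightarrow\ P(a,x)\le P(a,y)\quad\text{for every player }a.\tag{1}$$

Every LST model satisfies SST. This includes the Bradley-Terry-Luce model **(BTL)**, where $P(i,j)=\tanh((\mu_i-\mu_j)/2)$.

**Matching Cost:** A game costs $c(ij)=\phi(|P(i,j)|)$, where $\phi$ is known, nondecreasing and 1-Lipschitz, with $\phi(0)=0$. The basic example is $\phi(u)=u$. In an LST model with a known link of slope at least $\kappa$, the skill-gap cost of El Ferchichi et al. (2026) has this form after multiplication by $2\kappa$.

Write $f\sqsubseteq e$ if both ends of $f$ lie in the interval of ranks spanned by $e$. By SST,
$$f\sqsubseteq e\ \Longrightarrow\ c(f)\le c(e).\tag{2}$$

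**Problem Statement and Objective:** In round $t$, the algorithm picks a matching $M_t$ and observes its $N/2$ outcomes. With $c^*=\min_M c(M)$, the regret is
$$R_T=\sum_{t=1}^T\big(c(M_t)-c^*\big).$$

**Main Results:**

- Under SST alone, a polynomial-time algorithm achieves $\mathbb E[R_T]=O(N\sqrt T\log^{5/2}(NT))$ for all $N$ and $T$ (Theorem 5.3).
- This is optimal up to logarithms, since $\Omega(N\sqrt T)$ is unavoidable under BTL (Theorem 5.4(a)).
- Both strong transitivity and the fixed pool are needed to match the parametric rate. Weakening SST to moderate transitivity, or letting the available players change arbitrarily, can cost a factor $\sqrt N$ (Theorem 5.4(b,c)).

## 3 RELATED WORKS

**Matchmaking:** The closest works are those of El Ferchichi et al. (2024, 2026). The first uses AKS sorting networks to rank and match players when close pairs are free and other pairs have unit cost. We borrow from it the idea of running a sorting network through perfect matchings. The second treats graded costs under LST and relies on two facts: the optimal matching pairs neighbours in the ranking, and forcing a pair into a matching loses at most a multiple of that pair's cost. Both facts fail in our setting.

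**Combinatorial Bandits:** Treating the edges as unrelated arms gives the rate $\tilde O(N^{3/2}\sqrt T)$ (Kveton et al., 2015). Sentenac et al. (2021) obtain a near-linear dependence on $N$ for rank-one rewards. Their model has $N$ parameters, and its optimum again pairs neighbours.

**Stochastic Transitivity:** Shah et al. (2017) showed that SST matrices can be estimated at nearly the parametric rate from one game per pair. Our result is of the same kind, but concerns sequential decisions and all sample sizes. Much work on dueling bandits and active ranking adds to SST the *stochastic triangle inequality*, $P(i,k)\le P(i,j)+P(j,k)$ for $i<j<k$ (Yue et al., 2012; Falahatgar et al., 2018). Without it, approximate ranking requires $\Omega(N^2)$ games (Falahatgar et al., 2017).

**Tools:** Uncrossing is classical for concave costs on the line (Aggarwal et al., 1995; McCann, 1999). We also use the heavy-path decomposition of Sleator and Tarjan (1983), and the stability of sorting networks under imprecise comparisons (see Ajtai et al., 2016). Our sampling rule is a weighted, pessimistic version of log-barrier exploration (Abe and Long, 1999; Foster and Rakhlin, 2020; Foster et al., 2020).

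## 4 BARRIER-MATCHING

### 4.1 Link between Ranking and Matching

Two examples show the difficulty. First, take BTL skills $(6,0,0,-6)$ and $\phi(u)=u$. Pairing neighbours costs almost $2$, while pairing the two middle players and the two extremes costs less than $1$. So optimal edges can be long and nested.

Second, take two groups of odd size $N/2$, with $P=0$ inside each group. Let $P=1/2$ across the groups, except that $P=0$ between the last player of the first group and the first player of the second. The optimal matching uses this edge, which is hidden among $N^2/4$ candidates. So we cannot restrict attention to a sparse graph.

We therefore keep all edges, but give them exploration weights of total $\tilde O(N)$. This needs only a weak form of ranking.

Fix $\varepsilon>0$ and split the ranking into intervals called *tiers*. Each tier starts at the first player $s$ not yet assigned and contains all $v\ge s$ with $P(s,v)\le\varepsilon$. Let $q(v)$ be the index of the tier of $v$. Then
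$$q(x)=q(y)\Rightarrow c(xy)\le\varepsilon,\qquad q(y)\ge q(x)+2\Rightarrow P(x,y)>\varepsilon.\tag{3}$$
The second implication holds because $[x,y]$ contains the first players of two consecutive tiers.

A list of players is **$h$-sorted** at scale $\varepsilon$ if $q(v)\le q(u)+h$ whenever $v$ precedes $u$. Such a list may invert two players of whom one always beats the other.

### 4.2 The Algorithm

Let $\sigma$ be a list of all players, with $\sigma(v)$ the position of $v$. Let $L\ge0$ be a function on edges. For each *scale* $m\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$, do the following.

1. Cut the list into consecutive blocks $B_1,B_2,\dots$ of $m$ players. The last block may be shorter, and blocks with indices out of range are empty.
2. Let $g_i$ be the maximum of $L$ over edges inside $B_{i-1}\cup B_i\cup B_{i+1}$.
3. *Keep* a pair of blocks $i\le j$ if $g_s<\min(g_i,g_j)$ for every $s$ with $i+3\le s\le j-3$.
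4. Let $S_m$ be the set of edges whose two blocks form a kept pair.

The weight of an edge is $w_L(e)=\sum_m \mathbb 1\{e\in S_m\}/m\le2$.

**Algorithm 1** BARRIER-MATCHING$(\sigma,\varepsilon)$

Set $n=\lambda^2/\varepsilon^2$ and $\gamma=\lambda^{3/2}/\sqrt n$. For $t=1,\dots,n$:

1. Let $n_t(e)$ and $\hat P_t(e)$ be the number and mean of the earlier outcomes on $e$ in this call. Let $[L_t(e),U_t(e)]$ be the interval $\phi(|\hat P_t(e)|)\pm\sqrt{\lambda/n_t(e)}$, intersected with $[0,1]$. If $n_t(e)=0$, use $[0,1]$.
2. With $w_t=w_{L_t}$, define
$$\Phi_t(x)=\sum_eU_t(e)x(e)-\gamma\sum_ew_t(e)\log\big(x(e)+1/n\big).$$
3. Find a distribution on matchings whose edge marginals $x_t$ satisfy
$$\langle\nabla\Phi_t(x_t),\,x_t-\mathbb 1_M\rangle\le\gamma\quad\text{for every matching }M.\tag{4}$$
4. Draw $M_t$ from this distribution and play it.

**Main Idea:** The lower bounds $L_t$ decide where to explore, while the upper bounds $U_t$ price the edges. The favoured edges change over time, and the usual optimistic analysis would pay for each new one. With pessimistic prices, we pay only for the uncertainty on the edges of a comparator.

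### 4.3 Theoretical Analysis

The next lemma is the combinatorial core of the paper. It says that all the comparators we need lie in one small graph, which does not depend on $L$.

**Lemma 4.1.** *(i) For every $\sigma$ and $L$, we have $\sum_e w_L(e)\le W:=24N(2+\log_2N)$.*

*(ii) Let $\sigma$ be $h$-sorted at scale $\varepsilon$. There is a set of edges $\mathcal G$, with sizes $r(e)\ge1$ satisfying*
$$\sum_{e\in\mathcal G}r(e)=O\big(N(h+\log N)\big),$$
*such that for every $L$ with $0\le L\le c$, some matching $M\subseteq\mathcal G$ satisfies*
$$L(M)\le c^*+\varepsilon N,\qquad w_L(e)\ge\frac1{2r(e)}\quad\text{for all }e\in M.$$

**Theorem 4.2.** *Let $\sigma$ be $h$-sorted at scale $\varepsilon$, and let $n=\lambda^2/\varepsilon^2$ be an integer at most $4T$. Algorithm 1 runs in polynomial time, and its expected regret over its $n$ rounds is $O\big(N\sqrt n\,(\lambda^{5/2}+h\sqrt\lambda)\big)$.*

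**Ideas of Proof:** A near-optimal matching splits into edges within tiers and chains of nested edges. If an edge of a chain is not kept at the relevant scale, then it and the next edge can be replaced by the two short edges joining their ends. The $L$-cost of the new edges is at most the true cost of the old ones. The graph $\mathcal G$ contains the chains and all these short edges. The proofs are in Appendices A and B.

## 5 SST-MATCHMAKING

### 5.1 High-level Intuitions behind SST-MATCHMAKING

It remains to learn an $h$-sorted list while paying little more than a given matching $M_0$. Write $v'$ for the partner of $v$ in $M_0$.

Some comparisons are too expensive to make. Suppose that $x'<x<y<y'$, that $P(x',y')=1$, and that the other five pairs have a small imbalance $\delta$. Among these four players, only the game $xy$ distinguishes $x$ from $y$. It must be played about $\delta^{-2}$ times, and each time it forces the game $x'y'$.

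This obstacle disappears if we can also use a player ranked between $x$ and $y$. The following routine exploits such a player without having to identify it. We take $\varepsilon=2^{-k}$ for an integer $k\ge0$.

**Algorithm 2** TEST$(V)$, where $V$ is a union of at most four pairs of $M_0$

Let $M_V$ be the restriction of $M_0$ to $V$. Initially, all matchings of $V$ (at most 105) are active. For $j=0,\dots,k+2$:

1. Play each active matching $\lambda4^j$ times. For each edge played, let $\hat P_j$ be the mean of its first $\lambda4^j$ outcomes in this phase. Put $\hat P_j(a,a)=0$ and $\hat c_j=\phi(|\hat P_j|)$.
2. *Certify* $x<y$ if $\hat P_j(a,y)-\hat P_j(a,x)>2\cdot2^{-j}$ for some $a\in V$ for which both terms are defined.
3. Deactivate every $M$ with $\hat c_j(M)-\hat c_j(M_V)>20\cdot2^{-j}$.

A test lasts $O(\lambda/\varepsilon^2)$ rounds. We call it *accurate* if every estimate $\hat P_j$ is within $2^{-j}$ of its mean.

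**Lemma 5.1.** *An accurate test certifies only true relations, and its total cost exceeds that of playing $M_V$ throughout by at most $O(\lambda/\varepsilon)$. It certifies $x<y$, for $x,y\in V$, whenever $P(x,y)>\varepsilon$ and one of the following holds:*

- *(a) $y=x'$;*
- *(b) $x'$ and $y'$ are both greater than $x$, or both smaller than $y$;*
- *(c) some $u\in V$ satisfies $x<u<y$.*

Case (b) lets us sort the left ends and the right ends of the pairs separately. These two lists then supply the intermediate players needed for case (c). We use sorting networks of depth at most $D=O(\log N)$, which can be built in polynomial time (Ajtai et al., 1983).

**Algorithm 3** SORT$(M_0,\varepsilon)$

1. Test each pair of $M_0$. If $x<x'$ is certified, call $x$ its *left end* and $x'$ its *right end*. If neither order is certified, assign these names arbitrarily.
2. Run a network on the pairs. To compare $e$ with $f$, test $e\cup f$, and put $e$ first exactly when some member of $f$ is certified greater than both members of $e$. List the right ends in the resulting order.
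3. Run a network on the pairs again. Now put $e$ first exactly when some member of $e$ is certified smaller than both members of $f$. List the left ends in the resulting order.
4. Run a network on all players and return its output. Two players from the same list are compared by their order in that list. Otherwise, let $x^+$ be the successor of $x$ and $y^-$ the predecessor of $y$ in their lists, with a missing neighbour replaced by the player itself. Test the union of the pairs containing $x,x^+,y^-,y$. Put $x$ first exactly when a member of $\{x,x^+\}$ is certified smaller than a member of $\{y^-,y\}$.

Within a layer of a network, tests run in parallel batches of disjoint sets. Players outside a running test follow $M_0$.

**Algorithm 4** SST-MATCHMAKING

Start from any matching $M_0$. For $k=0,1,2,\dots$, until round $T$:

1. Set $\sigma\leftarrow$ SORT$(M_0,2^{-k})$.
2. Run BARRIER-MATCHING$(\sigma,2^{-k})$.
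3. Replace $M_0$ by the matching played in a uniformly random round of step 2.

### 5.2 Theoretical Analysis

**Lemma 5.2.** *Suppose that $\lambda^2/\varepsilon^2\le4T$. For any $M_0$, SORT lasts $O(\lambda^2/\varepsilon^2)$ rounds. With probability $1-O((NT)^{-2})$, its output is $O(\log^2N)$-sorted at scale $\varepsilon$ and its rounds satisfy*
$$\sum_t\big(c(M_t)-c(M_0)\big)\le O(N\lambda^2/\varepsilon).$$

**Theorem 5.3.** *Under Assumption 2.1, for every even $N\ge4$ and every $T\ge1$, SST-MATCHMAKING satisfies*
$$\mathbb E[R_T]=O\big(N\sqrt T\,\log^{5/2}(NT)\big).$$
*It uses a number of arithmetic operations and evaluations of $\phi$ that is polynomial in $N$ and $T$.*

**Ideas of Proof:** The guarantee of Theorem 4.2 does not depend on the quality of $M_0$, so errors do not accumulate across epochs. Each epoch supplies a matching good enough to pay for the next sort. The proofs are in Appendix C.

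**Discussion:** An average excess cost of $\varepsilon$ per game is reached after $\tilde O(\varepsilon^{-2})$ games per player. For fixed $\varepsilon$ this is $\tilde O(N)$ games in total, whereas approximate ranking in the same model needs $\Omega(N^2)$. Under SST, matchmaking is therefore strictly easier than ranking. We have not optimized constants or logarithms.

**Lower Bounds:** *Moderate* stochastic transitivity is Assumption 2.1 with $\min$ in place of $\max$.

**Theorem 5.4.** *Let $\phi(u)=u$. In each setting below, every algorithm suffers the stated expected regret on some instance.*

- *(a) Under BTL, for all $N$ and $T$: at least $\lfloor N/4\rfloor\sqrt T/24$.*
- *(b) Under moderate transitivity and the stochastic triangle inequality, with a known ranking, $N=2k\ge8$ and $T\ge k^3$: at least $k^{3/2}\sqrt T/32$.*
- *(c) Under SST with a known ranking, when only four of $N=2k+2$ players are available in each round and $T\ge k^4$ is a multiple of $k^2$: at least $3k\sqrt T/64$. Here each round is compared with the best matching of its available players.*

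In (c) there are $K=2T$ games, so the parametric rate $\sqrt{dK}$ with $d=N$ would be of order $\sqrt{NT}$. The proof is in Appendix D.

## 6 CONCLUSION

For a fixed pool, the minimax regret of matchmaking under SST is $\tilde\Theta(N\sqrt T)$, the same as under BTL, and it is attained in polynomial time. For long horizons, moderate transitivity gives no gain over the unstructured rate beyond logarithms. A rating model remains useful when availability changes arbitrarily. The intermediate case, in which each player stays for one uninterrupted session, is open.

# Supplementary Materials

## A Proof of Lemma 4.1

### A.1 The total weight

Fix a scale $m$. Charge each kept pair of blocks to an index of the pair with the smaller value of $g$.

Suppose that $(i,j)$ is charged to $i$ and $j\ge i+3$. Since $g_j\ge g_i$, no pair $(i,j')$ with $j'\ge j+3$ is kept. Hence $i$ is charged by at most six pairs $(i,j)$ with $j\ge i$: three with $j\le i+2$, and three others. By symmetry, it is charged by at most six pairs on its other side. Therefore
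$$|S_m|\le12\lceil N/m\rceil m^2\le24Nm.$$
There are at most $2+\log_2N$ scales, which proves (i).

### A.2 The comparators

**Step 1: a structured near-optimal matching.** Call an edge *external* if its ends lie in different tiers. The cost
$$\tilde c(e)=c(e)+\varepsilon\,\mathbb 1\{e\text{ is external}\}$$
also satisfies (2). Among the matchings minimizing $\tilde c$, let $M^\circ$ minimize the total rank length $\sum_{uv\in M^\circ}|u-v|$.

No two edges of $M^\circ$ cross. Indeed, if $v_1<v_2<v_3<v_4$, replacing $v_1v_3,v_2v_4$ by $v_1v_2,v_3v_4$ reduces the length without increasing $\tilde c$.

No tier sends two external edges in the same direction. By symmetry, consider two edges going to smaller ranks. They do not cross, so they are $a_1b_1,a_2b_2$ with $a_1<a_2<b_2<b_1$ and with $b_1,b_2$ in the tier. Now
$$\tilde c(a_1a_2)\le\tilde c(a_1b_1),\qquad \tilde c(b_2b_1)\le\varepsilon\le\tilde c(a_2b_2).$$
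Using $a_1a_2,b_2b_1$ instead would again reduce the length without increasing $\tilde c$.

Let $E$ be the set of external edges of $M^\circ$. It covers at most two players in each tier, and leaves an even number uncovered. In each tier, pair the uncovered players consecutively in the order $\sigma$, and call the resulting set of edges $I$. We have $c(E)\le\tilde c(M^\circ)\le c^*+\varepsilon N/2$ and $c(I)\le\varepsilon N/2$. Thus
$$c(E)+c(I)\le c^*+\varepsilon N.\tag{5}$$

**Step 2: the errors of the list.** Put $\ell(uv)=|\sigma(u)-\sigma(v)|$. Let $\rho(v)$ be the number of players whose tier index is within $2h$ of $q(v)$. This number depends only on the tier of $v$, and its sum over tiers is at most $(4h+1)N$.

If $|q(u)-q(v)|\le h$, every player listed between $u$ and $v$, these two included, has tier index within $2h$ of $q(v)$. Hence $\ell(uv)<\rho(v)$. If instead $|q(u)-q(v)|>h$, the list orders $u$ and $v$ correctly. It follows that
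$$\ell(uv)\ge\rho(v)\ \Longrightarrow\ \sigma\text{ orders }u\text{ and }v\text{ correctly}.\tag{6}$$

On each side of $v$, fewer than $\rho(v)$ players are therefore inverted with $v$. This gives $|\sigma(v)-v|\le\rho(v)$, and so
$$\ell(uv)\le|u-v|+\rho(u)+\rho(v).\tag{7}$$

The edges of $I$ in one tier occupy disjoint intervals of the list, inside a span shorter than that tier's value of $\rho$. Consequently $\ell(I)\le(4h+1)N$.

**Step 3: the graph $\mathcal G$.** The edges of $E$ form a forest under $\sqsubseteq$. Link each edge that has children to a child of greatest rank length. This splits $E$ into chains
$$e_1\sqsupseteq\dots\sqsupseteq e_p,\qquad e_i=a_ib_i,\quad a_i<b_i.$$

An unlinked child is at most half as long as its parent. Each interval $[v,v+1]$ is therefore covered by the first edges of at most $1+\log_2N$ chains. Hence
$$\sum_{\text{chains}}(b_1-a_1)\le N(1+\log_2N).\tag{8}$$

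Let $\mathcal G$ consist of $I$, $E$ and the *rungs* $a_ia_{i+1}$ and $b_{i+1}b_i$ of every chain. For $i<p$, give each of the three edges $e_i$, $a_ia_{i+1}$, $b_{i+1}b_i$ the size
$$r_i=\ell(a_ia_{i+1})+\ell(b_{i+1}b_i)+\rho(a_{i+1})+\rho(b_{i+1}).$$
Give the last edge $e_p$ and the edges of $I$ the size $r(e)=\ell(e)$.

Along a chain, the rank lengths of the rungs and of $e_p$ add up to $b_1-a_1$. By (7),
$$\sum_{i<p}r_i+\ell(e_p)\le b_1-a_1+3\sum_{i\le p}\big(\rho(a_i)+\rho(b_i)\big).$$
Using (8) and the fact that $E$ covers at most two players per tier, we obtain
$$\sum_{e\in\mathcal G}r(e)\le3N(1+\log_2N)+19(4h+1)N.$$

**Step 4: the matching for a given $L$.** For $e\in\mathcal G$, let $m(e)$ be the smallest scale that is at least $\min\{r(e),N\}$. Then $m(e)\le2r(e)$. Call $e$ *available* if $e\in S_{m(e)}$, which implies $w_L(e)\ge1/(2r(e))$.

Equal or adjacent blocks are always kept, so an edge with $\ell(e)\le m$ lies in $S_m$. Hence all rungs, all last edges of chains and all edges of $I$ are available.

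Put $I$ into $M$, and scan each chain from $i=1$:

- If $e_i$ is available, add it to $M$ and move to $i+1$.
- Otherwise, add the rungs $a_ia_{i+1}$ and $b_{i+1}b_i$, and move to $i+2$.

The result is a perfect matching of available edges. Since $L\le c$, by (5) it suffices to show that in the second case
$$L(a_ia_{i+1})+L(b_{i+1}b_i)\le c(e_i)+c(e_{i+1}).\tag{9}$$

Let $m=m(e_i)$. At a scale of at least $N$ all edges are kept, so $m<N$ and hence $m\ge r_i$. Let $B_\alpha$ and $B_\beta$ be the blocks containing $a_i$ and $b_i$. This pair is not kept. So some index $s$ between $\alpha$ and $\beta$, at distance at least three from both, satisfies $g_s\ge\min(g_\alpha,g_\beta)$. Let $f$ be an edge attaining $g_s$.

Each end $u$ of $f$ is listed between $a_i$ and $b_i$, more than $m\ge r_i$ positions from both. By the definition of $r_i$, it is also listed between $a_{i+1}$ and $b_{i+1}$, at distances greater than $\rho(a_{i+1})$ and $\rho(b_{i+1})$ respectively. By (6), $u$ is ranked between $a_{i+1}$ and $b_{i+1}$. Thus $f\sqsubseteq e_{i+1}$.

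Both rungs have list length at most $m$, so their $L$-values are at most $g_\alpha$ and $g_\beta$ respectively. One of the rungs therefore has $L$-value at most
$$\min(g_\alpha,g_\beta)\le L(f)\le c(f)\le c(e_{i+1}).$$
The other rung is nested in $e_i$, so its $L$-value is at most $c(e_i)$. This proves (9). ∎

## B Proof of Theorem 4.2

**Regret.** The mean of $s$ outcomes on an edge deviates from its expectation by more than $\sqrt{\lambda/s}$ with probability at most $2e^{-\lambda/2}\le2(NT)^{-3}$, by Hoeffding's inequality. By a union bound, $L_t\le c\le U_t$ holds for all $t\le n$, except with probability at most $N^2n(NT)^{-3}$. The rounds in which it fails contribute $O(1)$ to the expected regret.

Consider a round in which it holds. Put $b_t=U_t-L_t$ and $y_t=x_t+1/n$, and let $M\subseteq\mathcal G$ be the matching given by Lemma 4.1 for $L_t$. Expanding (4) and using $x_t\le y_t$,
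$$\langle c,x_t\rangle\le\langle U_t,x_t\rangle\le\gamma(W+1)+L_t(M)+\sum_{e\in M}\Big(b_t(e)-\frac{\gamma w_t(e)}{y_t(e)}\Big).$$

For $z>0$ we have $b-z\le b^2/(4z)$. Together with $w_t(e)\ge1/(2r(e))$ on $M$, this gives
$$\langle c,x_t\rangle-c^*\le\varepsilon N+\gamma(W+1)+\frac1{2\gamma}\sum_{e\in\mathcal G}r(e)\,y_t(e)\,b_t(e)^2.\tag{10}$$

The right-hand side is nonnegative in every round, and $\mathcal G$ and $r$ do not depend on the outcomes of this call. Given the past, $e\in M_t$ with probability $x_t(e)$. Also $b_t(e)^2\le\min\{1,4\lambda/n_t(e)\}$. For each edge $e$, therefore,
$$\mathbb E\sum_{t\le n}y_t(e)b_t(e)^2\le1+\mathbb E\sum_{t\le n}\mathbb 1\{e\in M_t\}\,b_t(e)^2\le2+4\lambda(1+\log n)=O(\lambda^2).$$

Summing (10), the expected regret is
$$O\Big(n\varepsilon N+n\gamma N\lambda+\frac{N(h+\lambda)\lambda^2}{\gamma}\Big).$$
Substituting $\varepsilon=\lambda/\sqrt n$ and $\gamma=\lambda^{3/2}/\sqrt n$ gives the stated bound.

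**Computation.** We use the Frank-Wolfe method, starting from any matching. One minimum-weight perfect matching computation (Edmonds, 1965) either verifies (4) at the current point $x$ or finds a violating matching $M$. In the second case, replace $x$ by $(1-\eta)x+\eta\mathbb 1_M$, with $\eta=1/(2Nn^2)$.

The Hessian of $\Phi_t$ has norm at most $2\gamma n^2$, and $\|x-\mathbb 1_M\|^2\le N$. Each step therefore decreases $\Phi_t$ by at least
$$\eta\gamma-\gamma n^2N\eta^2=\eta\gamma/2.$$
On the matching polytope, $\Phi_t$ varies by at most $N+\gamma W\log(n+1)$. Since $1/\gamma\le\sqrt n$, the procedure stops after polynomially many steps. It returns $x_t$ as an explicit mixture of matchings. ∎

## C Proof of Theorem 5.3

### C.1 Proof of Lemma 5.1

In an accurate test, a certificate for $x<y$ implies $P(a,y)>P(a,x)$. By (1), the relation is true.

In phase $j$, the *excess* $c(M)-c(M_V)$ of an active matching is estimated within $8\cdot2^{-j}$. Every matching played in phase $j+1$ thus has excess at most $28\cdot2^{-j}$. In phase $0$ the excess is at most $4$. The total excess is at most $O(\lambda\sum_{j\le k+2}2^j)=O(\lambda/\varepsilon)$.

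The matching $M_V$ is never deactivated. In case (a), the last phase has $2^{-j}=\varepsilon/4$ and $\hat P_j(x,y)>3\varepsilon/4$, so $x<y$ is certified with $a=x$.

Assume now that $x,y,x',y'$ are distinct, and put
$$\Delta=\max_{a\in\{x,x',y'\}}\big(P(a,y)-P(a,x)\big)>\varepsilon.$$
By (1) and the Lipschitz property of $\phi$,
$$c(xy)\le\Delta,\qquad |c(au)-c(av)|\le\Delta\quad\text{for }a\in\{x',y'\}\text{ and }u,v\in[x,y].\tag{11}$$

Replacing $xx',yy'$ by $x'y,y'x$ gives a matching $M_1$ of excess at most $2\Delta$. We claim that some matching $M_2$ containing $xy$ has excess at most $3\Delta$.

*Suppose that (b) holds.* By symmetry, assume $x',y'>x$. The edge $x'y'$ is nested in $xx'$ or in $xy'$, so
$$c(x'y')\le c(xx')+c(yy')+\Delta.$$
Replacing $xx',yy'$ by $xy,x'y'$ has excess at most $2\Delta$.

*Suppose that (c) holds and (b) fails.* One of $x',y'$ is then smaller than $x$, and the other is greater than $y$. Hence $uu'$ is a third pair of $M_V$. Two of the players $x',y',u'$ lie on the same side of $u$. Call them $z_1,z_2$, and call the third $z_3$. By (2), $c(z_1z_2)\le c(z_1u)+c(z_2u)$. By (11), the edges $xy$, $z_1z_2$, $z_3u$ cost in total at most
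$$\Delta+c(x'u)+c(y'u)+c(u'u)\le3\Delta+c(xx')+c(yy')+c(uu').$$
This proves the claim.

Let $j$ be the first phase with $\Delta>4\cdot2^{-j}$. It exists because $\Delta>\varepsilon$. In each earlier phase $i$, the estimated excesses of $M_1$ and $M_2$ are at most $3\Delta+8\cdot2^{-i}\le20\cdot2^{-i}$. So $M_V$, $M_1$ and $M_2$ are all active in phase $j$. Together they contain every edge in the definition of $\Delta$. For the maximizing $a$, the estimated difference is at least $\Delta-2\cdot2^{-j}>2\cdot2^{-j}$, and $x<y$ is certified. ∎

### C.2 Proof of Lemma 5.2

**Duration and cost.** In a layer of step 4, each player is used at most once as a compared player, once as a successor and once as a predecessor. Each pair of $M_0$ thus belongs to at most six tests, and each test overlaps at most 20 others. Greedy colouring splits the layer into 21 batches. In the other steps, the tests of a layer are already disjoint. The duration is therefore $O(D\lambda/\varepsilon^2)=O(\lambda^2/\varepsilon^2)$.

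There are $O(ND)$ tests, which form $O(ND(k+3))=O(NT)$ estimates. Given the history before its phase, each estimate is inaccurate with probability at most $2(NT)^{-3}$. So all tests are accurate with probability $1-O((NT)^{-2})$. Assume this from now on. Lemma 5.1 then bounds the total excess by $O(ND\lambda/\varepsilon)$.

**Imprecise networks.** Suppose that items have numerical keys, and that each comparator is correct whenever its two keys differ by more than $\tau$. Compare the run of the network with an exact run on the same input. A comparator outputs keys within $\tau$ of the minimum and maximum of its inputs, and minimum and maximum are 1-Lipschitz in the supremum norm. By induction, after $i$ layers the keys on any wire differ between the two runs by at most $i\tau$. Hence, in the output,
$$v\text{ precedes }u\ \Longrightarrow\ \operatorname{key}(v)\le\operatorname{key}(u)+2\tau D.\tag{12}$$

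**Steps 1 to 3.** By (3) and case (a), a pair is oriented correctly whenever its tier indices differ by at least two. The right end of a pair $e$ thus has tier index $q(\max e)$ or $q(\max e)-1$.

In step 2, give $e$ the key $q(\max e)$. If the key of $f$ exceeds that of $e$ by at least two, case (b) certifies $x<\max f$ for both $x\in e$, so $e$ is put first. If the key of $e$ exceeds that of $f$, no member of $f$ is greater than $\max e$, so $f$ is put first. Thus (12) holds with $\tau=1$, and the list of right ends is $h_0$-sorted for $h_0=2D+1$. By symmetry, so is the list of left ends.

**Step 4.** We show that each comparison is correct when the tier indices differ by more than $\tau=2h_0+3$. This is clear for two players from the same list, so let $x$ and $y$ come from different lists.

If $x$ is put first, then $\tilde x<\tilde y$ for some $\tilde x\in\{x,x^+\}$ and $\tilde y\in\{y^-,y\}$. Hence
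$$q(x)\le q(\tilde x)+h_0\le q(\tilde y)+h_0\le q(y)+2h_0.$$
So $y$ is put first whenever $q(x)>q(y)+\tau$.

Conversely, suppose that $q(y)\ge q(x)+2h_0+4$. Choose a player $z$ with $q(z)=q(x)+h_0+2$.

- If $z$ is in the list of $y$, then $z$ precedes $y$. Hence $y^-\ne y$ and $q(y^-)\ge q(z)-h_0=q(x)+2$. The smaller of $y^-,y$ lies strictly between $x$ and the larger. By (3) and case (c), the test certifies $x<\max(y^-,y)$.
- If $z$ is in the list of $x$, then $x$ precedes $z$. Hence $x^+\ne x$ and $q(x^+)\le q(z)+h_0\le q(y)-2$. In the same way, the test certifies $\min(x,x^+)<y$.

In both cases $x$ is put first. By (12), the output is $h$-sorted with $h=2D(2h_0+3)=O(\log^2N)$. ∎

### C.3 Summing over epochs

If $T<\lambda^2$, then $R_T\le NT\le N\lambda\sqrt T$. Assume otherwise. Put $n_k=\lambda^24^k$, and let $k^*$ be the largest $k$ with $n_k\le4T$. Since $n_{k^*}>T$, the horizon ends by epoch $k^*$. The regret of every round is nonnegative, so we may let epochs $0,\dots,k^*$ run to completion.

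Let $A_k$ be the expected regret of BARRIER-MATCHING in epoch $k$. This call uses fresh outcomes, so Theorem 4.2 applies conditionally on a successful sort. A failed sort contributes $O(Nn_k(NT)^{-2})=O(1)$. Since $h=O(\lambda^2)$,
$$A_k=O\big(N\lambda^{5/2}\sqrt{n_k}\big).$$

In epoch $k\ge1$, the base matching satisfies $\mathbb E[c(M_0)-c^*]=A_{k-1}/n_{k-1}$. By Lemma 5.2, the expected regret of SORT in that epoch is at most
$$O(n_k)\,\frac{A_{k-1}}{n_{k-1}}+O(N\lambda\sqrt{n_k})+O(1)=O\big(N\lambda^{5/2}\sqrt{n_k}\big).$$
In epoch $0$, it is $O(N\lambda^2)$ by the bound on the duration.

Finally, $\sum_{k\le k^*}\sqrt{n_k}\le4\sqrt T$, which gives the regret bound. The running time follows from Theorem 4.2 and the description of SORT. ∎

## D Proof of the Lower Bounds

We use the following standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15). The divergence $\mathrm{KL}$ between the laws of the history under two instances is the expected sum, under the first, of the divergences of the games played. The total variation distance is at most $\sqrt{\mathrm{KL}/2}$. A game with means $P$ and $P'$ has divergence at most $(P-P')^2/(1-P'^2)$. Its divergence is also at most $\theta^2/8$ if the two log-odds differ by $\theta$.

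In each part, we bound the regret averaged over a random instance.

**(a)** Let $\delta=1/\sqrt T$, and form $\lfloor N/4\rfloor$ groups of four players. In group $g$, player $a_g$ has skill $2g$ and a second player has skill $2g+\delta$. An independent fair coin decides which of the other two has skill $2g$ and which has skill $2g+\delta$. If two players are left over, both have skill $0$.

Every player has a twin of equal skill, so $c^*=0$. Every other edge costs at least $\tanh(\delta/2)\ge\delta/3$.

In a given round, flipping one coin changes the log-odds of two games by $\delta$, or of one game by $2\delta$. Hence $\mathrm{KL}\le T\delta^2/2=1/2$, and the total variation is at most $1/2$. In each round, $a_g$ therefore misses its twin with probability at least $1/4$. An edge contains at most two of the players $a_g$, so the expected regret is at least
$$\lfloor N/4\rfloor\cdot T\cdot\frac14\cdot\frac12\cdot\frac\delta3=\frac{\lfloor N/4\rfloor\sqrt T}{24}.$$

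**(b)** Let $\delta=\frac18\sqrt{k/T}\le\frac1{8k}$ and $u_j=\frac18+\frac j{8k}$. For pairs $i<j$, set $P=1/16$ inside $\{1,\dots,k\}$ and $P=1/2$ inside $\{k+1,\dots,2k\}$. Draw $\beta_1,\dots,\beta_k$ independently and uniformly from $\{1,\dots,k\}$, and set
$$P(i,k+j)=u_j-\delta\,\mathbb 1\{\beta_i=j\}\qquad(1\le i,j\le k).$$

These cross entries lie in $[1/8,1/4]$, are nondecreasing in $j$, and vary with $i$ by at most $\delta\le1/16$. Moderate transitivity and the triangle inequality follow.

Call the edges joining $i$ to $k+\beta_i$ *discounted*. Since $u_j+u_{j'}\le1/2$, a matching with $s$ discounted edges costs at least $\sum_ju_j-s\delta$, with equality if all its edges join the two halves. Some such matching has one discounted edge for each distinct value among the $\beta_i$. The expected number of distinct values is at least $(1-1/e)k\ge5k/8$.

Fix $i$ and condition on the other $\beta$'s. Let $T_j$ count the games between $i$ and $k+j$. Write $\mathbb E_j$ for expectation when $\beta_i=j$, and $\mathbb E_0$ for expectation when $i$ has no discount. The divergence from the latter law to the former is at most $2\delta^2\,\mathbb E_0T_j$. Since $\sum_jT_j\le T$,
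$$\frac1k\sum_j\mathbb E_jT_j\le\frac1k\sum_j\Big(\mathbb E_0T_j+T\delta\sqrt{\mathbb E_0T_j}\Big)\le\frac Tk+T\delta\sqrt{\frac Tk}\le\frac{3T}8.$$
The expected regret is therefore at least $(\frac58-\frac38)k\delta T=k^{3/2}\sqrt T/32$.

**(c)** Rank the players as $a_k<\dots<a_1<x<y<b_1<\dots<b_k$. Put $s=T/k^2$, $u_i=i/(4k)$ and $\delta=1/(8\sqrt s)\le1/(8k)$. Let $P$ vanish among the $a_i$, among the $b_j$, and on $xy$. With independent uniform signs $\xi_{ij}$, set
$$P(a_i,x)=P(a_i,y)=u_i,\qquad P(x,b_j)=P(y,b_j)=u_j,\qquad P(a_i,b_j)=u_i+u_j+\xi_{ij}\delta.$$
SST holds because $u_1$ and the increments of $u$ are at least $2\delta$.

Make each set $\{a_i,x,y,b_j\}$ available for $s$ rounds. The matching $\{a_ib_j,xy\}$ costs $u_i+u_j+\xi_{ij}\delta$, and the other two matchings cost $u_i+u_j$. All entries have absolute value at most $5/8$, so flipping $\xi_{ij}$ gives $\mathrm{KL}\le8s\delta^2=1/8$. The total variation is thus at most $1/4$. In each round the algorithm loses $\delta$ with probability at least $3/8$, and its expected regret is at least $3T\delta/8=3k\sqrt T/64$. ∎
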